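# Local Mean-Square Stability of Randomized Frequency Control over Ideal or Filtered Interfaces via a One-Window Energy Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the mean-square stability theorem of Liu, Yang and Lei for secondary frequency control with randomized block updates. That theorem is false as printed. We give an elementary proof of a corrected version, with counterexamples that explain the corrections. We assume a smooth strongly convex cost and a feasible dispatch problem. The interface is either ideal, or has arbitrary constant delays and a first-order filter on the uplink wave. For every small step size $\varepsilon$, the claimed geometric mean-square bound holds up to the first exit from a fixed neighborhood of the equilibrium set. With probability at least $1-e^{-c_0/\varepsilon}$, trajectories starting close enough never exit and obey the same bound pathwise. The proof compares stored and dissipated energy over one time window, without linearization or a converse Lyapunov theorem. With positive delay and no filters the bound fails on every network, and without the exit time it can fail even at zero delay.

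## 1. Introduction

Secondary frequency control must return a power network to nominal frequency at an economical and feasible operating point. Liu, Yang and Lei [1] connect the swing dynamics to a projected primal-dual optimizer through delayed scattering channels. They update the optimizer by a randomized block-coordinate (RBC) rule. Their main result [1, Theorem 5.1] asserts that, for small steps $\varepsilon$, every trajectory starting near the equilibrium set stays in a neighborhood with unchanged active constraints, and that

$$
\mathbb E[\gamma_k^2]\le C_0(1-\nu\varepsilon)^k\gamma_0^2, \tag{1}
$$

where $\gamma_k$ is the distance to that set. Their argument, the only one we know, passes through an active-set reduction, an invariance argument, linearization, a converse Lyapunov theorem and a Taylor expansion.

Three lines of earlier work bear on this problem. First, scattering channels and wave filters come from teleoperation [2,3], and such channels have been used in delayed optimization and frequency control [4,5]. Our storage function and energy identity are those of [1], and we rederive the identity. Second, exponential stability of primal-dual flows has been obtained from Lyapunov functions with cross terms under rank conditions [6,7]. Linear rates for randomized primal-dual methods have been obtained from error bounds [8,9]. These results involve no plant or delay line, but we borrow the use of an error bound. Third, deducing decay from an observability inequality is classical for damped waves [10], and asking for decrease only across a time window is a standard route to averaging [11]. Our proof combines these two devices.

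The contributions are as follows. First, we prove the local rate (1) from three deterministic estimates on one window:

- the energy grows by at most a fixed factor;
- if the blocks are drawn in roughly the right proportions, the energy pays for the dissipation;
- in that case, the dissipation also bounds the final distance to equilibrium.

Apart from textbook convexity, the only outside results are the inequalities of Hoffman and Hoeffding. The rate needs neither strict feasibility nor strict complementarity, both of which [1] assumes.

Second, we show that the printed statement cannot be proved. Our theorem departs from it in two respects.

- **A delayed interface carries an uplink filter.** We use the filter proposed in [1, Section 6], with any positive time constant. The theorem in [1] concerns the unfiltered channel. For that channel, with any positive delay, (1) fails in the energy norm on every network, and the sampled loop can even be unstable. The remaining unfiltered case, zero delay, is covered by our theorem.
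- **Confinement holds with overwhelming probability, and the expectation stops at the exit time.** Sure confinement and the unstopped bound both fail on a two-bus network, even without delay.

Section 2 collects the tools and Section 3 describes the loop. Sections 4 and 5 contain the proof. Section 6 gives the counterexamples, and Section 7 concludes.

## 2. Notations and preliminaries

### 2.1 Mathematical notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|z\|_\tau^2=z^\top\tau z$, and $\mathbf 1$ for the all-one vector. A box $\mathcal K$ is a product of closed intervals, possibly unbounded. Its projection $\mathcal P_{\mathcal K}$ clips each coordinate. For its normal cone, $-w\in\mathcal C_{\mathcal K}(z)$ means that $w_i\ge0$ unless $z_i$ is an upper endpoint, and $w_i\le0$ unless $z_i$ is a lower endpoint.

In Sections 4 and 5, the constants in $O(\cdot)$ depend only on the system data. They do not depend on the step size, the tolerance $\sigma$ introduced below, the draws, the initial state or the reference equilibrium.

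### 2.2 Preliminaries

**Lemma 2.1 (Clipping).** *Let $z^\star\in\mathcal K$ and $-w\in\mathcal C_{\mathcal K}(z^\star)$. For diagonal $\Gamma\succeq0$ and $\tau\succ0$, and all $z,g$,*
$$
\|\mathcal P_{\mathcal K}(z-\Gamma g)-z^\star\|_\tau\le\|z-z^\star-\Gamma(g-w)\|_\tau .
$$

*Proof.* We have $z^\star=\mathcal P_{\mathcal K}(z^\star-\Gamma w)$, and clipping is 1-Lipschitz in each coordinate. ∎

**Lemma 2.2 (Hoffman [12]).** *If $\Lambda=\{\mu:Q\mu\le v\}$ is a nonempty polyhedron, there is $c_H$ such that $\operatorname{dist}(\mu,\Lambda)\le c_H\|(Q\mu-v)_+\|$ for all $\mu$.*

**Lemma 2.3 (Hoeffding [13]).** *If $X$ is binomial with parameters $k\ge1$ and $p$, then $\mathbb P(|X-kp|>t)\le2e^{-2t^2/k}$ for all $t>0$.*

## 3. Problem Formulation

### 3.1 Plant Dynamics and Dispatch Objective

The model is that of [1]. A connected network has incidence matrix $C$, positive diagonal susceptance matrix $B$, and Laplacian $L=CBC^\top$. With $M,D\succ0$, generator-to-bus matrix $G$ and constant demand $d$, the plant is
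$$
\dot\theta=\omega,\qquad M\dot\omega=-D\omega-L\theta+Gp-d. \tag{2}
$$
The dispatch problem is to minimize $J(u)$ over $x=(u,\phi)$, with $u$ in the compact box $\Omega=[\underline u,\bar u]$, subject to
$$
r:=Gu-d-L\phi=0,\qquad T_{\rm tie}BC^\top\phi=P^{\rm sch},\qquad \underline f\le BC^\top\phi\le\bar f .
$$

**Assumption 3.1.** The dispatch problem is feasible, and $J$ is $C^2$ and $m_J$-strongly convex on $\Omega$.

Stack the residuals $r$, $T_{\rm tie}BC^\top\phi-P^{\rm sch}$, $BC^\top\phi-\bar f$ and $\underline f-BC^\top\phi$ as $Ax-c$. Their multipliers are $\mu=(\lambda,\pi,\rho)$, where $\rho=(\rho^+,\rho^-)$. Put $z=(x,\mu)$ and $J_\kappa=J+\frac\kappa2\|r\|^2$ with $\kappa>0$, and define
$$
\mathcal K=\{z:u\in\Omega,\ \rho\ge0\},\qquad F(z)=\bigl(\nabla J_\kappa(x)+A^\top\mu,\ c-Ax\bigr).
$$
The map $F$ is Lipschitz on $\mathcal K$. It is unchanged when $\phi$ is shifted along $\mathbf 1$, and its $\phi$-component is orthogonal to $\mathbf 1$.

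The KKT points are the $z\in\mathcal K$ with $-F(z)\in\mathcal C_{\mathcal K}(z)$. Since the constraints are affine and $J$ is strongly convex, they form a nonempty set
$$
\mathcal Z=\{u^\star\}\times(\phi^\star+\mathbb R\mathbf 1)\times\Lambda .
$$
Let $\mathcal I$ index the line limits that are slack at $\phi^\star$. Let $\rho_{\mathcal I}$ denote their multipliers, padded with zeros when needed. Writing $(s_u,s_\phi)=s(\mu):=\nabla J_\kappa(x^\star)+A^\top\mu$, the polyhedron $\Lambda$ is given by
$$
\rho\ge0,\quad \rho_{\mathcal I}=0,\quad s_\phi=0,\quad s_{u,i}\ge0\ \text{ if }u_i^\star<\bar u_i,\quad s_{u,i}\le0\ \text{ if }u_i^\star>\underline u_i. \tag{3}
$$
Tildes denote deviations from a reference point $z^\star\in\mathcal Z$. The terms containing $A$ cancel in the following product, so
$$
\tilde z^\top\bigl(F(z)-F(z^\star)\bigr)\ge m_J\|\tilde u\|^2+\kappa\|r\|^2. \tag{4}
$$

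### 3.2 Cyber-Physical Interface

Let $y$ be the optimizer's input and $\eta>0$ the impedance. We scale the waves of [1] by $\sqrt{2\eta}$. The received waves $a,b$ and the sent waves $a^+,b^+$ are
$$
a=p+\eta G^\top\omega,\qquad b=u-\eta y,\qquad a^+=2u-b,\qquad b^+=a-2\eta G^\top\omega .
$$
For delays $d_u,d_\omega\ge0$ and time constants $\zeta_u,\zeta_\omega\ge0$, they satisfy
$$
\zeta_u\dot a+a=a^+(t-d_u),\qquad \zeta_\omega\dot b+b=b^+(t-d_\omega). \tag{5}
$$
Terms with a zero time constant are absent throughout. Put $h=d_u+d_\omega$. We call the interface

- *ideal* if $h=\zeta_u=\zeta_\omega=0$, so that $p=u$ and $y=G^\top\omega$;
- *filtered* if $\zeta_\omega>0$, with $\zeta_u,d_u,d_\omega\ge0$ arbitrary;
- *lossless delayed* if $\zeta_u=\zeta_\omega=0<h$.

Initial wave histories are square integrable. In the lossless case we take them piecewise continuous and right-continuous, so that samples are defined.

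### 3.3 RBC Controller

Let $t_k=k\varepsilon$ and $y_k=y(t_k)$, and hold $z(t)=z_k$ on $[t_k,t_{k+1})$. Partition the coordinates of $z$ into $n_b$ blocks with projectors $E_\beta$. Draw $\beta_k$ independently with probabilities $p_\beta>0$, and set $H_k=p_{\beta_k}^{-1}E_{\beta_k}$. For a diagonal gain $\tau\succ0$ and $z_0\in\mathcal K$, the update is
$$
z_{k+1}=\mathcal P_{\mathcal K}\bigl(z_k-\varepsilon H_k\tau^{-1}g_k\bigr),\qquad g_k=F(z_k)+(y_k,0), \tag{6}
$$
where $y_k$ enters the $u$-coordinates.

**Remark 3.1.** The update in [1] also projects the direction onto the tangent cone. On a box, this does not change the clipped step. It further recenters $\phi$ to lie in $\mathbf 1^\perp$, which affects no other variable. Thus (6) is the same iteration, with angles taken modulo $\mathbf 1$.

## 4. Passivity-Based Analysis on One Window

### 4.1 Storage and growth

At equilibrium, $\omega=0$, $y=0$, $\theta=\phi^\star$ modulo $\mathbf 1$, and $p$ and all four waves equal $u^\star$. Using tildes for these deviations too, define
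$$
U=\tfrac12\omega^\top M\omega+\tfrac12\tilde\theta^\top L\tilde\theta+\frac1{4\eta}\Bigl(\zeta_u\|\tilde a\|^2+\zeta_\omega\|\tilde b\|^2+\int_{t-d_u}^t\|\tilde a^+\|^2+\int_{t-d_\omega}^t\|\tilde b^+\|^2\Bigr),
$$
$$
S=U+\tfrac12\|\tilde z\|_\tau^2,\qquad \gamma_k^2=\min_{z^\star\in\mathcal Z}S(t_k).
$$
Thus $\gamma_k$ is the distance from the full closed-loop state to the equilibrium set, in the energy norm. The function $U$ does not depend on the choice of $z^\star$.

By (5), the downlink terms in the bracket have derivative
$$
2\zeta_u\tilde a^\top\dot a+\|\tilde a^+\|^2-\|\zeta_u\dot a+\tilde a\|^2=\|\tilde a^+\|^2-\|\tilde a\|^2-\|\zeta_u\dot a\|^2,
$$
and likewise for the uplink. Moreover, $\|\tilde a^+\|^2-\|\tilde b\|^2=4\eta\,\tilde u^\top y$ and $\|\tilde b^+\|^2-\|\tilde a\|^2=-4\eta\,\omega^\top G\tilde p$. Together with (2), this gives
$$
\dot U=\tilde u^\top y-\omega^\top D\omega-\tfrac1{4\eta}\bigl(\|\zeta_u\dot a\|^2+\|\zeta_\omega\dot b\|^2\bigr). \tag{7}
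$$

For the rest of this section, Assumption 3.1 holds and the interface is ideal or filtered. Then $y=G^\top\omega$ or $y=(\tilde u-\tilde b)/\eta$, respectively, so
$$
y=O\bigl(\|\tilde u\|+\sqrt U\bigr). \tag{8}
$$
Let $\varepsilon\le\frac14$. A *window* consists of $N=\lceil(h+3)/\varepsilon\rceil$ steps and has length $T=N\varepsilon\in[h+3,h+4]$. By time invariance it suffices to study $[0,T]$. Choose $z^\star$ so that $S(0)=\gamma_0^2$.

**Lemma 4.1 (Bounded growth).** *There is $K\ge1$ such that, for all draws, $S\le K\gamma_0^2$ on $[0,T]$. Consequently, $\gamma_k^2\le K\gamma_j^2$ whenever $j\le k\le j+N$. Moreover, $z$ and $y$ have total variation $O(\gamma_0)$ on $[0,T]$.*

*Proof.* Between samples, (7) and (8) give $\dot S\le O(S)$. Lemma 2.1 with $w=F(z^\star)$ gives $\|\tilde z_{k+1}\|_\tau\le\|\tilde z_k\|_\tau+O(\varepsilon\sqrt{S(t_k)})$. Hence $S\le(1+O(\varepsilon))S(t_k)$ on $[t_k,t_{k+1}]$, which proves the growth bounds.

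It follows that $g_k=F(z^\star)+O(\gamma_0)$. If $F_i(z^\star)\ge0$, each upward move of coordinate $i$ is therefore $O(\varepsilon\gamma_0)$, and these moves total $O(\gamma_0)$. The net displacement is $O(\gamma_0)$, so the downward moves also total $O(\gamma_0)$. The case $F_i(z^\star)\le0$ is symmetric.

For a filtered interface, integrating (7) gives $\int_0^T\|\dot b\|^2=O(\gamma_0^2)$. For an ideal one, (2) gives $\dot\omega=O(\gamma_0)$. In both cases the variation of $y$ is $O(\gamma_0)$. ∎

For $i\in\mathcal I$, the number $F_i(z^\star)$ is the slack of a line limit, so it is positive and independent of $z^\star$. By Lemma 4.1 we can fix $\delta>0$ such that $\gamma_0\le\delta$ implies, throughout $[0,T]$:

- **(L1)** $\rho_i\le F_i(z^\star)$ for all $i\in\mathcal I$;
- **(L2)** $u_i$ touches a capacity bound only if $u_i^\star$ equals that bound.

### 4.2 Dissipation and observability

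Let $\varepsilon\le\sigma\le\frac14$. Call the window *balanced* if
$$
\Bigl\|\varepsilon\sum_{j=0}^{k-1}(H_j-I)\Bigr\|\le\sigma\qquad(1\le k\le N).
$$
We measure dissipation by $\Delta^2=\int_0^T\mathcal D\,dt$, where
$$
\mathcal D=\|\omega\|^2+\|\tilde u\|^2+\|r\|^2+\|\rho_{\mathcal I}\|^2+\|\zeta_u\dot a\|^2+\|\zeta_\omega\dot b\|^2 .
$$

**Lemma 4.2 (Window dissipation).** *There are $c_1,c_2>0$, depending only on the system data, such that on a balanced window with $\gamma_0\le\delta$,*
$$
\gamma_N^2+c_1\Delta^2\le(1+c_2\sigma)\gamma_0^2 .
$$

*Proof.* Put $w_k=F(z^\star)-\rho_{\mathcal I,k}$ and $e_k=g_k-w_k$. By (L1), $-w_k\in\mathcal C_{\mathcal K}(z^\star)$. By Lemma 4.1, both $\tilde z_k$ and $e_k$ have size and total variation $O(\gamma_0)$. Lemma 2.1 gives
$$
\tfrac12\|\tilde z_{k+1}\|_\tau^2\le\tfrac12\|\tilde z_k\|_\tau^2-\varepsilon\tilde z_k^\top H_ke_k+O(\varepsilon^2\gamma_0^2). \tag{9}
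$$
Each product $\tilde z_{k,i}e_{k,i}$ has size and total variation $O(\gamma_0^2)$. Since $H_k$ is diagonal and the window is balanced, summation by parts yields
$$
\varepsilon\sum_{k<N}\tilde z_k^\top(H_k-I)e_k=O(\sigma\gamma_0^2).
$$
Next, (4) gives
$$
\tilde z_k^\top e_k\ge m_J\|\tilde u_k\|^2+\kappa\|r_k\|^2+\|\rho_{\mathcal I,k}\|^2+\tilde u_k^\top y_k .
$$
Finally, the variation bound for $y$ gives $\varepsilon\sum_{k<N}\tilde u_k^\top y_k=\int_0^T\tilde u^\top y+O(\varepsilon\gamma_0^2)$.

Now sum (9) over $k<N$ and add the integral of (7). The terms $\int\tilde u^\top y$ cancel. The claim follows from $\gamma_N^2\le S(T)$ and $\varepsilon\le\sigma$. ∎

The next lemma shows that little dissipation is possible only near equilibrium.

**Lemma 4.3 (Window observability).** *On a balanced window with $\gamma_0\le\delta$, one has $\gamma_N=O(\Delta)$.*

*Proof.* Call a signal *small* on an interval if its $L^2$ norm there is $O(\Delta)$. The default interval is $[0,T]$. A signal with a small derivative is constant up to $O(\Delta)$.

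Since $L\tilde\phi=G\tilde u-r$, the quantities $\operatorname{dist}(\tilde\phi,\mathbb R\mathbf 1)$, $A\tilde x$ and $\nabla J_\kappa(x)-\nabla J_\kappa(x^\star)$ are $O(\sqrt{\mathcal D})$. Choose times $t'\in[h,h+1]$ and $t''\in[h+2,h+3]$ at which $\mathcal D\le\Delta^2$.

*(i) Interface.* We claim that $y$ is small, that $\tilde p$ is small on $[h,T]$, and that the interface stores energy $O(\Delta^2)$ at $t''$. This is immediate for an ideal interface. For a filtered one, following a wave once around (5) gives, for $t\ge h$,
$$
\tilde b(t)+\tilde b(t-h)=2\tilde u(t-h)-\bigl(\zeta_u\dot a+2\eta G^\top\omega\bigr)(t-d_\omega)-\zeta_\omega\dot b(t).
$$
The right side is small on $[h,T]$. Also $\dot b$ is small, so $b$ is constant up to $O(\Delta)$. Hence $\tilde b=O(\Delta)$ throughout $[0,T]$.

It follows that $y$ and $\tilde a^+$ are small. By (5), $\tilde a$ is then small on $[d_u,T]$, and so are $\tilde p$ and $\tilde b^+$. If $\zeta_u>0$, then $\dot a$ is small too, so $\tilde a=O(\Delta)$ pointwise. This proves the claim.

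*(ii) Plant.* Since $\dot\theta=\omega$ is small, integrating (2) from $t'$ to $t''$ gives $(t''-t')L\tilde\theta(t'')=O(\Delta)$. Thus $U(t'')=O(\Delta^2)$. By (7) and (i), $\int_0^T|\dot U|=O(\Delta^2)$. Using (8), we conclude that
$$
U=O(\Delta^2)\ \text{ on }[0,T],\qquad \varepsilon\sum_{k<N}\|y_k\|=O(\Delta). \tag{10}
$$

*(iii) Multipliers.* Let $j=\lfloor t'/\varepsilon\rfloor$ and $l=\lfloor t''/\varepsilon\rfloor$. Let $\hat\mu$ be $\mu_l$ with its $\mathcal I$-coordinates set to zero, and put $s=s(\hat\mu)$.

A multiplier outside $\mathcal I$ is driven by a component of $A\tilde x$, so it moves by $O(\Delta)$ over the window. Since $\rho_{\mathcal I}$ is small, so is $\mu-\hat\mu$. By (10), the $x$-part of $g_k$ therefore satisfies $\varepsilon\sum_{k<N}\|g_k^x-s\|=O(\Delta)$. Summing (6) gives
$$
x_l-x_j=-\Sigma s+v+O(\Delta).
$$
Here $v$ is the total correction due to clipping, and $\Sigma$ is the $x$-part of the diagonal matrix $\varepsilon\sum_{k=j}^{l-1}H_k\tau^{-1}$. By balance, that matrix is at least $(1-\varepsilon-2\sigma)\tau^{-1}\succeq\frac14\tau^{-1}$.

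In the $\phi$-coordinates, $v$ vanishes and $\phi_l-\phi_j$ is within $O(\Delta)$ of $\mathbb R\mathbf 1$. Taking the inner product with $s_\phi\perp\mathbf 1$ gives $s_\phi=O(\Delta)$.

In the $u$-coordinates, $u_l-u_j=O(\Delta)$. If $u_i^\star<\bar u_i$, then $v_i\ge0$ by (L2), so $s_{u,i}\ge-O(\Delta)$. Symmetrically, $s_{u,i}\le O(\Delta)$ if $u_i^\star>\underline u_i$.

Thus $\hat\mu$ violates (3) by $O(\Delta)$, and Lemma 2.2 gives $\operatorname{dist}(\hat\mu,\Lambda)=O(\Delta)$. Together with $\mathcal D(t'')\le\Delta^2$ and (10), this yields $\gamma_l=O(\Delta)$. Lemma 4.1 then gives $\gamma_N=O(\Delta)$. ∎

Lemmas 4.2 and 4.3 give $(1+c_3)\gamma_N^2\le(1+c_2\sigma)\gamma_0^2$, with $c_3>0$ independent of $\sigma$. Fix $\sigma\le\frac14$ with $0<c_2\sigma<c_3$, and put $q=(1+c_2\sigma)/(1+c_3)<1$. For all $\varepsilon\le\sigma$,
$$
\gamma_N^2\le q\,\gamma_0^2\qquad\text{on a balanced window with }\gamma_0\le\delta. \tag{11}
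$$

## 5. Mean-Square Stability of the RBC Implementation

Only the frequency of unbalanced windows remains to be controlled. Recall that $z^\star\in\mathcal Z$ is strictly complementary if $F_i(z^\star)\ne0$ whenever $z_i^\star$ is an endpoint of its interval.

**Theorem 5.1 (Local mean-square stability).** *Let Assumption 3.1 hold, and let the interface be ideal or filtered. There are $\bar\varepsilon,\delta,\nu,C_0,c_0>0$ such that the following hold for $0<\varepsilon<\bar\varepsilon$, where $k_*=\inf\{k:\gamma_k>\delta\}$.*

*(i) For every initial state and every $k$,*
$$
\mathbb E\bigl[\gamma_k^2\,1_{\{k\le k_*\}}\bigr]\le C_0(1-\nu\varepsilon)^k\gamma_0^2 .
$$

*(ii) There is an event $\mathcal E$, depending only on the draws, with $\mathbb P(\mathcal E)\ge1-e^{-c_0/\varepsilon}$. On $\mathcal E$, every trajectory with $C_0\gamma_0^2\le\delta^2$ has $k_*=\infty$ and satisfies $\gamma_k^2\le C_0(1-\nu\varepsilon)^k\gamma_0^2$ for all $k$.*

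*(iii) Let $z^\star$ be strictly complementary. On $\mathcal E$, consider a trajectory starting close enough to the corresponding equilibrium, at a distance independent of $\varepsilon$. Coordinates that are interior at $z^\star$ remain interior. Every other coordinate moves only toward $z_i^\star$, and stays there once it arrives. In particular, if the initial active set is that of $z^\star$, it never changes.*

*Proof.* Apply Lemma 2.3 to the count of each block after each of the $N$ steps. A window is unbalanced with probability
$$
\alpha\le2n_bN\exp\Bigl(-\frac{2\sigma^2\min_\beta p_\beta^2}{(h+4)\varepsilon}\Bigr). \tag{12}
$$
Set $\xi_i=q$ if the $i$th window is balanced, and $\xi_i=K$ otherwise. These variables are independent and identically distributed. Put $\Pi_m=\xi_1\cdots\xi_m$. By (11) and Lemma 4.1,
$$
\gamma_k^2\le K\,\Pi_{\lfloor k/N\rfloor}\,\gamma_0^2\qquad(k\le k_*). \tag{13}
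$$
Fix $q<q_1<q_2<1$, and take $\bar\varepsilon\le\sigma$ so small that $\mathbb E\xi_i\le q+K\alpha\le q_1$. Put $C_0=K/q_2$ and $\nu=(1-q_2)/(h+4)$. Bernoulli's inequality gives $q_2^{1/N}\le1-\nu\varepsilon$, so
$$
Kq_2^{\lfloor k/N\rfloor}\le C_0(1-\nu\varepsilon)^k. \tag{14}
$$

(i) Take expectations in (13), and use $\mathbb E\Pi_m\le q_2^m$ and (14).

(ii) Let $\mathcal E=\{\Pi_m\le q_2^m\text{ for all }m\}$. A violation at $m$ requires one of the first $m$ windows to be unbalanced. Markov's inequality therefore gives
$$
\mathbb P(\mathcal E^c)\le\sum_{m\ge1}q_2^{-m}\sum_{i=1}^m\mathbb E\bigl[\Pi_m1_{\{\xi_i=K\}}\bigr]\le K\alpha\sum_{m\ge1}m\,q_1^{m-1}q_2^{-m}=O(\alpha).
$$
By (12), this is at most $e^{-c_0/\varepsilon}$ for a suitable $c_0$ and small $\bar\varepsilon$. On $\mathcal E$, (13) and (14) give the asserted bound for $k\le k_*$. If $k_*$ were finite, that bound would give $\gamma_{k_*}\le\delta$, a contradiction.

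(iii) By Lemma 4.1, $z$ moves by $O(\gamma_{mN})$ in the window starting at step $mN$. On $\mathcal E$ these bounds sum to $O(\gamma_0)$, and $y_k=O(\gamma_0)$ by (8). So $z_k$ stays close to $z^\star$, and $g_k$ stays close to $F(z^\star)$. Interior coordinates therefore stay interior. For the others, $g_{k,i}$ keeps the sign of $F_i(z^\star)\neq0$, and (6) gives the claim. ∎

**Remark 5.1.** If $k_*=\infty$ almost surely, part (i) is exactly (1). In general, part (ii) gives (1) conditionally on $\mathcal E$, for initial states with $C_0\gamma_0^2\le\delta^2$.

## 6. Counterexamples to the Uncorrected Statement

This section is independent of the proof above.

### 6.1 Lossless delayed interfaces

Proposition 4.2 of [1] infers exponential convergence from asymptotic convergence. A lossless delay loop, however, is of neutral type with a critical difference operator, and such systems need not decay exponentially; see [14,15]. Here a narrow pulse circulates almost undamped.

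**Proposition 6.1 (No geometric decay).** *Let Assumption 3.1 hold with a lossless delayed interface. Fix any network, block partition, $\varepsilon>0$ and $k$. There are initial states for which $\max_{j\le k}\gamma_j\to0$ and $\gamma_k/\gamma_0\to1$, uniformly over the draws. Hence (1) fails, with or without the exit time.*

*Proof.* Let $\psi$ equal a fixed unit vector on a subinterval of $[0,h)$ of length $\varrho$, and vanish on the rest of $[0,h)$. Extend it by $\psi(t+h)=-\psi(t)$. For small $\varrho$, the subinterval can be placed so that $\psi(t_0)=\dots=\psi(t_k)=0$.

Adding $\psi(t)$ to $b$, $-\psi(t)$ to $a^+$, and $\psi(t+d_\omega)$ to both $a$ and $b^+$ preserves (5) and the formulas for $a^+,b^+$. Start from equilibrium with these pulses in the delay lines.

Subtract the pulses from the resulting trajectory. They are never sampled up to $t_k$. The remainder thus solves the same loop from equilibrium, with an extra input $G\psi(t+d_\omega)$ in (2). This input has $L^1(0,t_k)$ norm $O(\varrho)$, with constants now depending on $k$ and $\varepsilon$.

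Cut $[0,t_k]$ into finitely many intervals of length at most $h$, with no sampling instant in their interiors. On each, the plant solves a linear ODE driven by this input and by signals already determined. The updates (6) are Lipschitz. By induction, the remainder stays within $O(\varrho)$ of equilibrium in the supremum norm.

The pulses carry energy $\varrho/(4\eta)$ at all times. Hence $\gamma_j^2=\varrho/(4\eta)+O(\varrho^2)$ for $j\le k$. Let $\varrho\to0$. Then (1) would force $1\le C_0(1-\nu\varepsilon)^k$ for every $k$. ∎

The failure is not caused by the choice of norm. Consider the following *two-bus network*. It has one line with $B=\frac12$ and limits $\pm1$, no tie-line constraint, and
$$
G=M=D=I,\quad \tau=I,\quad \eta=\kappa=1,\quad d=0,\quad J=\tfrac12\|u\|^2,\quad \Omega=[-1,1]^2 .
$$
Modulo angle shifts, its only KKT point is $z=0$. All inequalities are slack there, so the assumptions of [1] hold.

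**Proposition 6.2 (Instability).** *Give the two-bus network a lossless delayed interface and a single block. Let $\varepsilon=h/j$ with $j$ odd. Then $u$ reaches the boundary of $\Omega$ from arbitrarily small initial states.*

*Proof.* Take both buses identical and $\phi=\rho=0$, so that all signals are scalar. Then $\dot\omega=b^+$. With $w(t)=\omega(t-d_\omega)$, and as long as $u$ is not clipped, the loop is
$$
\dot w=b,\qquad b(t)=2u(t-h)-b(t-h)-2w(t),
$$
$$
u_{k+1}=u_k-\varepsilon\bigl(3u_k+\lambda_k-b(t_k)\bigr),\qquad \lambda_{k+1}=\lambda_k+\varepsilon u_k .
$$
We seek a solution with $u_0=1$ that is multiplied by $-v$ at each step, where $v>1$. A delay of $h$ then multiplies it by $-v^{-j}$. The first line becomes
$$
\dot w=b=-\chi(w+v^{-j}u),\qquad \chi=\frac{2}{1-v^{-j}}.
$$
Solving on $[0,\varepsilon)$ with $w(\varepsilon)=-v\,w(0)$ gives
$$
b(0)=-\frac{2(1+v)}{(v^j-1)(v+e^{-\chi\varepsilon})}.
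$$
The second line holds if $\lambda_0=-\varepsilon/(1+v)$ and
$$
\frac{1+v}{\varepsilon}=3-\frac{\varepsilon}{1+v}-b(0).
$$
The right side tends to $+\infty$ as $v\downarrow1$, and to $3$ as $v\to\infty$. So there is a root $v>1$. Every small nonzero multiple of the resulting solution grows until $u$ reaches a bound. ∎

### 6.2 The exit time

Rare sequences of draws can make a line multiplier very large. It then drains only at bounded speed, a mechanism also seen in the deterministic example of [7, Section 5].

**Proposition 6.3 (No unstopped bound).** *Give the two-bus network any of the three interfaces and four equally likely blocks $u,\phi,\lambda,\rho$. Let $\varepsilon<\frac14$. Start at equilibrium, except that $\lambda=(\ell_0,-\ell_0)$ with any $\ell_0\ne0$. Then $\gamma_k$ exceeds any given level with positive probability. Moreover, $\mathbb E[\gamma_k^2]\ge k^{-c_4}$ for some $c_4>0$ and all large $k$.*

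*Proof.* Put $e=4\varepsilon$. While only $\phi$ and $\lambda$ are drawn, they keep the form $(\varphi,-\varphi)$ and $(\ell,-\ell)$. Their respective updates are
$$
\varphi\leftarrow(1-e)\varphi+e\ell,\qquad \ell\leftarrow\ell-e\varphi .
$$
Call one $\phi$-draw followed by $m$ $\lambda$-draws a round. A round acts on $(\varphi,\ell)$ by a matrix with determinant $1-e$ and trace $2-e-me^2$. Fix $m$ so that the trace is below $-3$. The eigenvalues then satisfy $v_1<-2$ and $|v_2|<1$. After $j$ rounds,
$$
\varphi=e\ell_0\,\frac{v_1^j-v_2^j}{v_1-v_2},
$$
which is unbounded. This proves the first claim.

A subsequent $\rho$-draw gives $\rho^++\rho^-\ge e(|\varphi|-1)$. Hence a prescribed initial sequence of $O(\log k)$ draws makes $\rho^++\rho^-\ge2k+1$. Its probability is at least a fixed negative power of $k$.

The two line-limit residuals sum to $-2$, and clipping only raises $\rho^\pm$. Each later step therefore lowers $\rho^++\rho^-$ by at most $2e<2$. At step $k$ the sum is still at least $1$, so $\gamma_k^2\ge\frac14$ on this event. ∎

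## 7. Conclusion

For ideal and uplink-filtered interfaces, the local geometric rate claimed in [1] follows from comparing stored and dissipated energy over one window. It holds in mean square up to the exit time, and pathwise for all time outside an event of exponentially small probability. The printed statement, with lossless delays and sure confinement, is false. The case of a downlink filter alone is not treated here.
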